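\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HO}{\mathrm{HO}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\bfseries Ratios of characteristic polynomials\\ for compact symmetric spaces of type BC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the eigenvalue density of type $BC_n$ with multiplicities $k_1+k_2>-\frac12$, $k_2>-\frac12$, $k_3>0$, we evaluate the average of a product of $m$ characteristic polynomials divided by the $k_3$-th powers of $l$ others. It is a sum of at most $\binom{m+l}{m}$ products of a Heckman--Opdam polynomial and a Harish-Chandra series. For $n\ge l$ it is also an $(m+l)$-fold integral. We find its scaling limit at the point $1$ as $n\to\infty$. Ordinary ratios are covered whenever $k_3$ is rational, hence for all classical compact symmetric spaces of type BC. We also show that the average of one reciprocal characteristic polynomial satisfies linear differential equations with polynomial coefficients, of order bounded in $n$, if and only if $k_3$ is rational.

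\noindent{\bf MSC-class}: primary 60B20; secondary 33C52, 33C67, 05E05.\\
{\bf Keywords}: ratio of characteristic polynomials, compact symmetric space, Jacobi polynomial, Jack polynomial, Dixon--Anderson integral, duality.
\end{abstract}

\section{Introduction}

Since the work of Keating and Snaith \cite{KS}, averages of characteristic polynomials have served as models for mean values of $L$-functions. Ratios are of particular interest, because the correlation functions of the eigenvalues can be recovered from them. For the classical compact groups they are known in closed form \cite{CFS,BG}. Matsumoto \cite{M1} evaluated the averages of products for the other classical compact symmetric spaces, and posed the evaluation of ratios in type BC as an open problem. That problem is the subject of this paper.

In type BC the nontrivial eigenvalues $z_1^{\pm1},\dots,z_n^{\pm1}$ lie on the unit circle $\T$, with density proportional to
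$$
\Delta^{\HO}(z)=\prod_{i<j}|1-z_iz_j^{-1}|^{2k_3}|1-z_iz_j|^{2k_3}\prod_j|1-z_j|^{2k_1}|1-z_j^2|^{2k_2}.
$$
Throughout, $k_1+k_2>-\frac12$, $k_2>-\frac12$ and $k_3>0$, and $\langle\cdot\rangle_n$ is the corresponding average. Put $\Psi(z;x)=\prod_j(1-xz_j)(1-xz_j^{-1})$ and
$$
\mathcal{A}_n(x;y)=\left\langle\frac{\Psi(z;x_1)\cdots\Psi(z;x_m)}{\Psi(z;y_1)^{k_3}\cdots\Psi(z;y_l)^{k_3}}\right\rangle_n,\qquad x_i\in\C,\quad |y_j|<1,
$$
where each power equals $1$ at $y_j=0$. The main theorem of \cite{M1} for type BC is the case $l=0$: the average is a Heckman--Opdam Jacobi polynomial of rectangular shape.

Several results on $l>0$ have appeared. For $k_3=\frac12,1,2$, Borodin and Strahov \cite{BS} reduce ratios to determinants or Pfaffians of two-point averages. For general $k_3$, Desrosiers and Liu \cite{DL1} write $\mathcal{A}_n$ as an infinite series of super-Jack polynomials; the circular ensembles had been treated with these polynomials in \cite{M2}. Dualities, which replace the $n$-fold integral by one of fixed dimension, are known when only numerators or only denominators occur, see \cite{Ka,BF,Fo2}. The duality for ratios in the Jacobi case is left to later work in \cite[\S1.3]{DL1}, and we know of no subsequent treatment.

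We obtain the following.
\begin{itemize}
\item For all $n,m,l$, the theorem of \cite{M1} extends to the finite sum
$$
\mathcal{A}_n(x;y)=(x_1\cdots x_m)^n\sum_{\lambda\subset(m^{\min(l,n)})}(-1)^{|\lambda|}\mathcal{N}_\lambda\,P^{\HO}_{\lambda^*}(x;\tilde k)\,\Phi_\lambda(y)
$$
(Theorem \ref{thm:sum}). Here $\mathcal{N}_\lambda$ is a product of gamma factors and $\Phi_\lambda$ is a Harish-Chandra series of type $BC_l$. The number of terms is bounded independently of $n$.
\item For $n\ge l$, the average $\mathcal{A}_n$ is an $(m+l)$-fold integral in which $n$ is only a parameter (Theorem \ref{thm:dual}). The two groups of integration variables interact only through $\prod(r_k-s_i)$.
\item When all $x_i,y_j$ approach $1$ on the scale $1/n$, we find the asymptotics of $\mathcal{A}_n$, including the constant (Theorem \ref{thm:limit}).
\item For rational $k_3$ these results include denominators with exponent $1$. For irrational $k_3$ there is an obstruction: the least order of a linear differential equation with polynomial coefficients for $\langle\Psi^{-1}\rangle_n$ grows linearly in $n$, while it is bounded for rational $k_3$ (Theorem \ref{thm:order}).
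\end{itemize}
The idea behind the duality is to attach to the $n$ eigenvalues a chain of interlacing configurations that ends with $l$ points. The denominators can be replaced by a function of these $l$ points. The conditional expectation of the numerators, given the $l$ points, obeys a Rodrigues formula.

The plan is as follows. After the preparations of \S2, we prove the duality in \S3 and the limit theorem in \S4. The finite sum is derived in \S5. Denominators with exponent $1$ are discussed in \S6, and in \S7 we specialize to the symmetric spaces.

\section{Basic properties of Jack polynomials and the Dixon--Anderson kernel}

Put
$$
\theta=k_3,\qquad a=k_1+k_2+\tfrac12,\qquad b=k_2+\tfrac12,
$$
so that $a,b,\theta>0$, and let $\Delta(t)=\prod_{i<j}(t_j-t_i)$. We write $P_\lambda,Q_\lambda$ for the Jack polynomials of \cite[VI.10]{Mac} with $\alpha=1/\theta$. Their coefficients are non-negative. Let $[c]_\lambda=\prod_i(c-(i-1)\theta)_{\lambda_i}$. A tilde on these symbols means that $\theta$ is replaced by $1/\theta$.

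For $t=(t_1,\dots,t_n)$, $u=(u_1,\dots,u_m)$ and $v=(v_1,\dots,v_l)$, the two Cauchy identities are
\begin{align}
\Xi(t;v)&:=\prod_{j,k}(1-v_kt_j)^{-\theta}=\sum_{\ell(\lambda)\le\min(l,n)}P_\lambda(t)Q_\lambda(v),\label{eq:C}\\
\Pi(t;u)&:=\prod_{i,j}(t_j-u_i)=\sum_{\lambda\subset(m^n)}(-1)^{|\lambda^*|}P_\lambda(t)\tilde P_{\lambda^*}(u),\label{eq:dC}
\end{align}
where $\lambda^*=(n-\lambda'_m,\dots,n-\lambda'_1)$. Let $\langle\cdot\rangle_{\T}$ be the average over $\zeta\in\T^m$ with weight $|\Delta(\zeta)|^{2/\theta}$. Then
\begin{equation}\label{eq:orth}
\langle\tilde P_\kappa(\zeta)\tilde Q_\mu(\zeta^{-1})\rangle_{\T}=\delta_{\kappa\mu}\frac{[m/\theta]^\sim_\kappa}{[d]^\sim_\kappa},\qquad d=1+\frac{m-1}{\theta}.
\end{equation}

Consider the differential operator
$$
\cD=\frac1{\Delta(u)}\det\Big(u_i^{k-1}\frac{\partial}{\partial u_i}+\frac{k-1}{\theta}u_i^{k-2}\Big)_{1\le i,k\le m}.
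$$
Column operations show that it commutes with simultaneous translation of the $u_i$. With $\mathbf{u}=u_1\cdots u_m$, the operator $\mathbf{u}^{1-c}\cD\mathbf{u}^c$ is the Sekiguchi operator, so that \cite[\S1]{OO}
\begin{equation}\label{eq:sek}
\cD(\mathbf{u}^c\tilde P_\kappa)=\prod_{i=1}^m\Big(c+\kappa_i+\frac{m-i}{\theta}\Big)\,\mathbf{u}^{c-1}\tilde P_\kappa .
\end{equation}

For $t_1<\dots<t_n$, the Dixon--Anderson kernel is the probability measure
$$
\Lambda(t,\dd r)=\frac{\Gamma(n\theta)}{\Gamma(\theta)^n}\,\frac{\Delta(r)}{\Delta(t)^{2\theta-1}}\prod_{j,k}|t_j-r_k|^{\theta-1}\,\dd r
$$
on the set $t_1<r_1<t_2<\dots<r_{n-1}<t_n$. By \cite[\S6]{OO},
\begin{equation}\label{eq:OO}
\int P_\lambda(r)\,\Lambda(t,\dd r)=\frac{[(n-1)\theta]_\lambda}{[n\theta]_\lambda}P_\lambda(t)\qquad(\ell(\lambda)\le n-1).
\end{equation}
Let $g$ be a real fractional linear map without a pole in $[t_1,t_n]$, and put $\chi=|g'|^{-1/2}$. Since $|g(s)-g(s')|=|s-s'|/(\chi(s)\chi(s'))$, we have
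\begin{equation}\label{eq:mob}
\Lambda(g(t),\dd g(r))=\prod_j\chi(t_j)^{(n-1)\theta}\prod_k\chi(r_k)^{-n\theta}\,\Lambda(t,\dd r).
\end{equation}

The hypergeometric function ${}_1\cF_0$ of two sets of $l$ variables is
$$
\cF_c(v;r)=\sum_{\ell(\lambda)\le l}\frac{[c]_\lambda}{[l\theta]_\lambda}P_\lambda(r)Q_\lambda(v).
$$
It converges absolutely for $\max|v_k|\cdot\max|r_k|<1$. The function $\tilde\cF_c$ is defined in the same way, with $1/\theta$ and two sets of $m$ variables. For small $v$ and a small scalar $h$, \cite[Proposition 2.2]{DL2} gives
\begin{equation}\label{eq:tr}
\cF_c(v+h;r)=\prod_k(1-hr_k)^{-c}\,\cF_c\Big(v;\frac{r}{1-hr}\Big).
\end{equation}
In particular $\cF_c(h,\dots,h;r)=\prod_k(1-hr_k)^{-c}$.

\begin{prop}\label{prop:F}
Let $0<r_1<\dots<r_l$, and let $r=r^{(l)},r^{(l-1)},\dots,r^{(1)}$ be the Markov chain with transition kernel $\Lambda$. For real $c$ and small $v$,
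\begin{equation}\label{eq:GT}
\cF_c(v;r)=\E\prod_{k=1}^l\frac{\prod_{j<k}(1-v_kr_j^{(k-1)})^{c-k\theta}}{\prod_{j\le k}(1-v_kr^{(k)}_j)^{c-(k-1)\theta}}.
\end{equation}
This formula continues $\cF_c$ holomorphically to $v_k\notin[1/r_l,\infty)$. For $w_1,\dots,w_l\ge\varepsilon>0$ we have
\begin{gather}
\prod_kw_k^{-c}\,\cF_c(-1/w;r)=\prod_kr_k^{-c}\,\cF_c(-w;1/r),\label{eq:inv}\\
0<\cF_c(-w;r)\le\prod_k(1+\varepsilon r_k)^{-c}\qquad\text{if }c\ge l\theta.\label{eq:bd}
\end{gather}
\end{prop}

\begin{proof}
We may take $v$ real. Let $v'=(v_1,\dots,v_{l-1})$ and $g(s)=s/(1-v_ls)$. By \eqref{eq:tr} and \eqref{eq:OO},
$$
\prod_j(1-v_lr_j)^{c}\,\cF_c(v;r)=\cF_c(v'-v_l,0;g(r))=\int\cF_c(v'-v_l;g(r'))\,\Lambda(g(r),\dd g(r')).
$$
Apply \eqref{eq:tr} to the integrand and \eqref{eq:mob} to the measure. The result is
$$
\cF_c(v;r)=\int\frac{\prod_j(1-v_lr'_j)^{c-l\theta}}{\prod_j(1-v_lr_j)^{c-(l-1)\theta}}\,\cF_c(v';r')\,\Lambda(r,\dd r').
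$$
Iteration gives \eqref{eq:GT}. The same recursion, together with \eqref{eq:mob} for $g(s)=1/s$, gives \eqref{eq:inv} by induction on $l$.

At $v=-w$, the $k$-th factor in \eqref{eq:GT} is
$$
\bigg(\frac{\prod_j(1+w_kr_j^{(k-1)})}{\prod_j(1+w_kr_j^{(k)})}\bigg)^{c-k\theta}\prod_j(1+w_kr_j^{(k)})^{-\theta}.
$$
If $c\ge l\theta$ it decreases in $w_k$, because $r^{(k-1)}_j\le r^{(k)}_{j+1}$. Replacing every $w_k$ by $\varepsilon$ proves \eqref{eq:bd}.
\end{proof}

A kernel with a recursion of this kind, with integration over the complex plane, was introduced by Fateev and Litvinov \cite{FL}. Write $|r|$ for the sum of the entries of $r$. It follows from \eqref{eq:GT} that
\begin{equation}\label{eq:E}
\lim_{c\to\infty}\cF_c(v/c;r)=\mathcal{E}(v;r):=\E\exp\sum_{k=1}^lv_k\big(|r^{(k)}|-|r^{(k-1)}|\big).
\end{equation}
This is the Bessel function ${}_0\cF_0$ of type A. The increments $|r^{(k)}|-|r^{(k-1)}|$ are positive, so $|\mathcal{E}(-w;r)|\le e^{-\varepsilon|r|}$ when all $\operatorname{Re}w_k\ge\varepsilon$.

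\section{Averages of ratios with respect to $\Delta^{\HO}$}

The substitution $t_j=(2-z_j-z_j^{-1})/4$ turns $\langle\cdot\rangle_n$ into the average $\langle\cdot\rangle_n^{a,b}$ over $[0,1]^n$ with weight
$$
D_n^{a,b}(t)=\prod_jt_j^{a-1}(1-t_j)^{b-1}\,|\Delta(t)|^{2\theta}.
$$
The total mass is the Selberg integral
\begin{equation}\label{eq:sel}
S_n(a,b)=\prod_{j=0}^{n-1}\frac{\Gamma(a+j\theta)\Gamma(b+j\theta)\Gamma(1+(j+1)\theta)}{\Gamma(a+b+(n+j-1)\theta)\Gamma(1+\theta)}.
\end{equation}
Put $u_i=-(1-x_i)^2/(4x_i)$ and $v_k=-4y_k/(1-y_k)^2$. The disc $|y_k|<1$ corresponds to $v_k\in\C\setminus[1,\infty)$, and
\begin{equation}\label{eq:AR}
\mathcal{A}_n(x;y)=\frac{\prod_i(4x_i)^n}{\prod_k(1-y_k)^{2n\theta}}\,R_n(u;v),\qquad R_n(u;v):=\langle\Pi(t;u)\,\Xi(t;v)\rangle_n^{a,b}.
\end{equation}

Suppose that $t$ has weight $D_n^{a,b}$ and that $r$ is drawn from $\Lambda(t,\dd r)$. Then $r$ has weight $D_{n-1}^{a+\theta,b+\theta}$. This is the basis of Anderson's proof of \eqref{eq:sel}, see \cite{An} and \cite[\S4.2]{Fo1}. We compute the conditional expectation of the numerators in this coupling. Let
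$$
\omega_j(u)=\prod_{i=1}^mu_i^{a/\theta+j-1}(1-u_i)^{b/\theta+j-1},
$$
with the same branches for all $j$.

\begin{prop}\label{prop:step}
With $c=a+b+(n-1)\theta$,
$$
\E[\Pi(t;u)\mid r]=\frac{\theta^m}{(c)_m}\,\omega_0(u)^{-1}\,\cD\big[\omega_1(u)\Pi(r;u)\big].
$$
\end{prop}

\begin{proof}
Put $r_0=0$, $r_n=1$, and
$$
V(s)=s^{a-1}(1-s)^{b-1}\prod_{j=1}^{n-1}|s-r_j|^{\theta-1},\qquad q(s)=\prod_{j=0}^n(s-r_j).
$$
Given $r$, the density of $t$ is proportional to $\Delta(t)\prod_jV(t_j)$ on $r_{j-1}<t_j<r_j$. The function
$$
f_k(s)=\frac{(s^kqV)'}{V}=q(s)\Big\{ks^{k-1}+s^k\Big(\frac as+\frac b{s-1}+\sum_{j=1}^{n-1}\frac{\theta}{s-r_j}\Big)\Big\}
$$
is a polynomial of degree $n+k$ with leading coefficient $c+k$. Since $qV$ vanishes at every $r_j$, we have $\int_{r_{j-1}}^{r_j}f_kV\,\dd s=0$.

The Vandermonde determinant of $(t_1,\dots,t_n,u_1,\dots,u_m)$ equals $(-1)^{mn}\Delta(t)\Delta(u)\Pi(t;u)$. It is unchanged if the monomials $s^{n+k}$, $0\le k<m$, are replaced by $f_k(s)/(c+k)$. Integrate the row of $t_j$ against $V$ over $(r_{j-1},r_j)$, for each $j$. The matrix becomes block triangular, and the determinant of its first block is the normalizing constant of the conditional density. Hence
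$$
\E[\Pi(t;u)\mid r]=\frac{(-1)^{mn}}{(c)_m}\,\frac{\det(f_{k-1}(u_i))_{1\le i,k\le m}}{\Delta(u)}.
$$
Finally, let $W(s)=s^{a/\theta}(1-s)^{b/\theta}\prod_{j=1}^{n-1}(r_j-s)$. Then
$$
f_k=\theta\,\frac qW\Big(s^k\frac{\dd}{\dd s}+\frac k\theta s^{k-1}\Big)W,\qquad\frac qW=(-1)^ns^{1-a/\theta}(1-s)^{1-b/\theta},
$$
and $\prod_iW(u_i)=\omega_1(u)\Pi(r;u)$. This proves the formula.
\end{proof}

\begin{thm}\label{thm:rod}
Let $n\ge l$ and $N=n-l$. For $r=(r_1,\dots,r_l)$ put
$$
A_n(u;r)=c_n\,\omega_0(u)^{-1}\cD^N\big[\omega_N(u)\Pi(r;u)\big],\qquad c_n^{-1}=\prod_{i=0}^{m-1}\Big(n-1+\frac{a+b+i}{\theta}\Big)_N .
$$
Then $A_n$ is a polynomial in $u$ and $r$, of degree at most $m$ in each $r_k$. For $u\in\C^m$ and $v\in(\C\setminus[1,\infty))^l$,
$$
R_n(u;v)=\big\langle A_n(u;r)\,\cF_{n\theta}(v;r)\big\rangle_l^{a+N\theta,\,b+N\theta}.
$$
\end{thm}

\begin{proof}
Run the chain $t=t^{(n)},t^{(n-1)},\dots,t^{(l)}=r$ with kernel $\Lambda$. Then $t^{(n-j)}$ has weight $D_{n-j}^{a+j\theta,b+j\theta}$. The reversed chain is again Markov. We may therefore apply Proposition \ref{prop:step} successively with the parameters $(n-j,a+j\theta,b+j\theta)$, $0\le j<N$. The intermediate factors $\omega_j$ cancel, and
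$$
\prod_{j=0}^{N-1}\frac{\theta^m}{(a+b+(n+j-1)\theta)_m}=c_n .
$$
Thus $\E[\Pi(t;u)\mid r]=A_n(u;r)$. In particular $A_n$ is polynomial in $u$, and its dependence on $r$ is clear from the definition.

In the other direction, \eqref{eq:OO} gives $\E[P_\lambda(r)\mid t]=[l\theta]_\lambda P_\lambda(t)/[n\theta]_\lambda$ for $\ell(\lambda)\le l$. By \eqref{eq:C}, $\E[\cF_{n\theta}(v;r)\mid t]=\Xi(t;v)$ when all $|v_k|<1$. So both sides of the asserted identity equal $\E[\Pi(t;u)\cF_{n\theta}(v;r)]$. By \eqref{eq:GT} both sides are holomorphic on $(\C\setminus[1,\infty))^l$, and the identity extends.
\end{proof}

Replacing $\cD^N$ by an integral gives the duality.

\begin{thm}\label{thm:dual}
Let $n\ge l$, $N=n-l$ and $v\in(\C\setminus[1,\infty))^l$. Suppose that the disc $|s-u_0|\le\varepsilon$ contains neither $0$ nor $1$, and has $u_1,\dots,u_m$ in its interior. Put $s_i=u_0+\varepsilon\zeta_i$. Then
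\begin{multline*}
R_n(u;v)=\frac{c_n\prod_{i=0}^{m-1}(1+i/\theta)_N}{\varepsilon^{mN}\,\omega_0(u)}\\
\times\bigg\langle\Big\langle\frac{\omega_N(s)}{(\zeta_1\cdots\zeta_m)^N}\,\tilde\cF_{N+d}\Big(\frac{u-u_0}{\varepsilon};\zeta^{-1}\Big)\,\cF_{n\theta}(v;r)\prod_{i,k}(r_k-s_i)\Big\rangle_{\T}\bigg\rangle_l^{a+N\theta,\,b+N\theta}.
\end{multline*}
\end{thm}

\begin{proof}
We claim that a symmetric function $f$, holomorphic near the closed unit polydisc, satisfies
$$
(\cD^Nf)(u)=\prod_{i=0}^{m-1}(1+i/\theta)_N\,\big\langle f(\zeta)(\zeta_1\cdots\zeta_m)^{-N}\tilde\cF_{N+d}(u;\zeta^{-1})\big\rangle_{\T}\qquad(|u_i|<1).
$$
Its homogeneous expansion converges uniformly, so we may take $f=\tilde P_\mu$. Recall that $\mathbf{u}^N\tilde P_\kappa=\tilde P_{\kappa+(N^m)}$. If $\mu_m<N$, both sides vanish by \eqref{eq:sek} and \eqref{eq:orth}. If $\mu=\kappa+(N^m)$, the right-hand side is
$$
\prod_{i=0}^{m-1}(1+i/\theta)_N\,\frac{[N+d]^\sim_\kappa}{[d]_\kappa^\sim}\tilde P_\kappa(u)=\prod_{i=1}^m\Big(\kappa_i+1+\frac{m-i}\theta\Big)_N\tilde P_\kappa(u),
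$$
which is $\cD^N\tilde P_\mu$ by \eqref{eq:sek}. This proves the claim. The operator $\cD$ is translation invariant and homogeneous of degree $-m$, so the claim transfers to the given disc. Apply it to $\omega_N(u)\Pi(r;u)$ in Theorem \ref{thm:rod}.
\end{proof}

Since $R_n$ is a polynomial in $u$, one disc suffices to determine it.

\begin{example}
Let all $u_i$ equal $u\notin\{0,1\}$, let all $v_k$ equal $v$, and take $u_0=u$. Then both kernels are elementary, and the integrand in Theorem \ref{thm:dual} is
$$
\prod_{i=1}^m\frac{s_i^{a/\theta+N-1}(1-s_i)^{b/\theta+N-1}}{\zeta_i^N}\prod_{k=1}^l(1-vr_k)^{-n\theta}\prod_{i,k}(r_k-s_i).
$$
Thus $\langle\prod_j(t_j-u)^m(1-vt_j)^{-l\theta}\rangle_n^{a,b}$ is an average over a circular ensemble of size $m$ and index $2/\theta$, coupled to a Jacobi ensemble of size $l$ and index $2\theta$. For $l=0$ or $m=0$ one gets dualities of the kinds reviewed in \cite[\S3.3, \S3.4]{Fo2}.
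\end{example}

\section{Asymptotic behavior near the point $1$}

Put $\delta=m-l\theta$ and
$$
\sigma(a,\delta)=\frac{\delta(\delta+2a-1-\theta)}{2\theta},\qquad
\mathcal{C}=\prod_{i=0}^{m-1}\frac{\sqrt\pi\,2^{l+2-(a+b+i)/\theta}}{\Gamma((a+i)/\theta)}\prod_{k=1}^l\frac{2^{a+b-1-(k+1)\theta}\,\theta^{(k-1)\theta+1/2}\,\Gamma(1+\theta)}{\sqrt\pi\,\Gamma(1+k\theta)}.
$$
For $X\in\C^m$ and $\rho\in\C^l$, define $f_\kappa(\rho)$ and $\mathcal{I}$ by
$$
e^{X_1+\dots+X_m}\prod_{i,k}(\rho_k+X_i)=\sum_\kappa f_\kappa(\rho)\tilde P_\kappa(X),\qquad
\mathcal{I}(X;\rho)=\sum_\kappa\frac{f_\kappa(\rho)\tilde P_\kappa(X)}{[(a+m-1)/\theta]^\sim_\kappa}.
$$
The estimates below show that $\mathcal{I}$ is entire in $X$. It is polynomial in $\rho$. For $\operatorname{Re}Y_k>0$ let
$$
\mathcal{G}(X;Y)=\int_{(0,\infty)^l}\mathcal{I}(X;\rho)\,\mathcal{E}(-\theta Y;1/\rho)\prod_k\rho_k^{a-l\theta-1}e^{-\theta\rho_k}\,|\Delta(\rho)|^{2\theta}\,\dd\rho .
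$$
By the bound following \eqref{eq:E}, this integral converges and is holomorphic.

\begin{thm}\label{thm:limit}
The function $\mathcal{G}$ extends holomorphically to $\C^m\times(\C\setminus(-\infty,0])^l$. Locally uniformly for $\xi_i\in\C$ and $\operatorname{Re}\eta_k>0$,
$$
\lim_{n\to\infty}n^{-\sigma(a,\delta)}\mathcal{A}_n(e^{-2\xi/n};e^{-2\eta/n})=\mathcal{C}\,e^{2\theta\sum_k\eta_k-2\sum_i\xi_i}\,\mathcal{G}(\xi_1^2,\dots,\xi_m^2;\eta_1^2,\dots,\eta_l^2).
$$
\end{thm}

\begin{proof}
Let
$$
G_n(X;Y)=\bigg\langle\prod_{j=1}^n\frac{\prod_i(t_j+X_i/n^2)}{\prod_k(t_j+Y_k/n^2)^\theta}\bigg\rangle_n^{a,b}.
$$
Since $\Psi(z;e^{-2\xi/n})=4^ne^{-2\xi}\prod_j(t_j+\sinh^2(\xi/n))$, it suffices to prove that
\begin{equation}\label{eq:Gn}
4^{n\delta}n^{-\sigma(a,\delta)}G_n(X;Y)
\end{equation}
converges locally uniformly on $\C^m\times(\C\setminus(-\infty,0])^l$, with limit $\mathcal{C}\mathcal{G}$ when all $Y_k>0$.

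\emph{The polynomial $A_n$.} Put $c=(a+m-1)/\theta$ and $B_n=c_n\prod_{i=0}^{m-1}((a+i)/\theta)_N$. Expand
$$
\prod_i(1+X_i/n)^{b/\theta+N-1}\prod_{i,k}(\rho_k+X_i)=\sum_\kappa f_{n,\kappa}(\rho)\tilde P_\kappa(X).
$$
By \eqref{eq:sek}, for fixed $X$ and large $n$,
\begin{equation}\label{eq:An}
\frac{n^{ml}}{B_n}A_n\Big(-\frac X{n^2};\frac\rho n\Big)=\prod_i\Big(1+\frac{X_i}{n^2}\Big)^{1-b/\theta}\sum_\kappa\frac{[c+N]_\kappa^\sim}{n^{|\kappa|}[c]_\kappa^\sim}f_{n,\kappa}(\rho)\tilde P_\kappa(X).
\end{equation}
Fix $\rho$. Then $f_{n,\kappa}\to f_\kappa$. The expanded functions are uniformly bounded on $\T^m$, so \eqref{eq:orth} gives $|f_{n,\kappa}|\le C\,\tilde Q_\kappa(1^m)[d]^\sim_\kappa/[m/\theta]^\sim_\kappa$. Moreover, for any $\varepsilon>0$ and $n>2/\varepsilon$,
$$
0<\frac{[c+N]_\kappa^\sim}{n^{|\kappa|}[c]_\kappa^\sim}\le\prod_{i=1}^m\prod_{j=0}^{\kappa_i-1}\Big(\frac1n+\frac1{a/\theta+j}\Big)\le C_\varepsilon\,\varepsilon^{|\kappa|}.
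$$
The sum in \eqref{eq:An} is therefore dominated by a multiple of the series $\tilde\cF_d(1^m;\varepsilon|X_1|,\dots,\varepsilon|X_m|)$, which converges for small $\varepsilon$. Hence \eqref{eq:An} tends to $\mathcal{I}(X;\rho)$. Its degree in $\rho$ is bounded, so its coefficients as a polynomial in $\rho$ converge as well.

\emph{Positive $Y$.} Use Theorem \ref{thm:rod} and \eqref{eq:inv}, and substitute $r=\rho/n$. We get
\begin{multline*}
G_n(X;Y)=\frac{B_n\,n^{-ml-l(a-\theta)}}{S_l(a+N\theta,b+N\theta)}\int_{(0,n)^l}\frac{n^{ml}}{B_n}A_n\Big(-\frac X{n^2};\frac\rho n\Big)\,\cF_{n\theta}\Big(-\frac Yn;\frac1\rho\Big)\\
\times\prod_k\rho_k^{a-l\theta-1}\Big(1-\frac{\rho_k}n\Big)^{b+N\theta-1}|\Delta(\rho)|^{2\theta}\,\dd\rho .
\end{multline*}
For $s>0$ the sequence $(1+s/n)^{-n}$ decreases. Since $n\ge l$, \eqref{eq:bd} bounds the factor $\cF_{n\theta}$ by $C\prod_k\rho_k^{l\theta}$. For large $n$ the integrand is thus dominated by $C\prod_k\rho_k^{a-1}(1+\rho_k)^me^{-\theta\rho_k/2}|\Delta(\rho)|^{2\theta}$. By \eqref{eq:E} the integral tends to $\mathcal{G}(X;Y)$.

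For the prefactor we use $\Gamma(z+p)\Gamma(z+q)/\Gamma(2z+s)\sim\sqrt\pi\,2^{1-s}4^{-z}z^{p+q-s-1/2}$. It gives
\begin{align*}
B_n&\sim4^{-mn}\prod_{i=0}^{m-1}\frac{\sqrt\pi\,2^{l+2-(a+b+i)/\theta}}{\Gamma((a+i)/\theta)}\,n^{(a+i)/\theta-1/2},\\
S_l(a+N\theta,b+N\theta)&\sim4^{-ln\theta}\prod_{k=1}^l\frac{\sqrt\pi\,2^{1-a-b+(k+1)\theta}\,\Gamma(1+k\theta)}{(n\theta)^{(k-1)\theta+1/2}\,\Gamma(1+\theta)}.
\end{align*}
So the prefactor is asymptotic to $\mathcal{C}\,4^{-n\delta}n^{\sigma(a,\delta)}$. This proves the convergence of \eqref{eq:Gn} for positive $Y$, for all values of $a,b,m,l$.

\emph{Complex $Y$.} By Vitali's theorem it remains to show that \eqref{eq:Gn} is bounded on compact sets. Choose positive integers $p,q$ such that $\varepsilon:=p-q\theta$ lies in $[0,a)$. This is possible for every $\theta>0$. On a compact set there is $C\ge1$ such that, for all $\tau>0$,
$$
\frac{\prod_i|\tau+X_i|}{\prod_k|\tau+Y_k|^\theta}\le\frac{(\tau+C)^m}{(\tau+1)^{l\theta}}\cdot\frac{\tau+C}{\tau+1}\le\frac{(\tau+C)^{m+p}}{(\tau+1)^{(l+q)\theta}}\,\tau^{-\varepsilon}.
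$$
Taking $\tau=n^2t_j$, we obtain
$$
|G_n(X;Y)|\le\frac{S_n(a-\varepsilon,b)}{S_n(a,b)}\,G'_n(C,\dots,C;1,\dots,1),
$$
where $G_n'$ is $G_n$ with $(a,m,l)$ replaced by $(a-\varepsilon,m+p,l+q)$. By the positive case, $G_n'=O(4^{-n(\delta+\varepsilon)}n^{\sigma(a-\varepsilon,\delta+\varepsilon)})$. By \eqref{eq:sel} and $\Gamma(z+s)/\Gamma(z)=(z+\frac{s-1}2)^s(1+O(z^{-2}))$, the quotient of Selberg integrals is $O(4^{n\varepsilon}n^{\sigma(a,-\varepsilon)})$. Since $\sigma(a,-\varepsilon)+\sigma(a-\varepsilon,\delta+\varepsilon)=\sigma(a,\delta)$, the bound follows.
\end{proof}

For $l=0$ the function $\mathcal{G}=\mathcal{I}$ is a ${}_0F_1$ series, and we recover the Jacobi case of \cite[Theorem 1.3]{DL2}. The limit at the point $-1$ is obtained by exchanging $a$ and $b$.

\section{Jacobi polynomials and Harish-Chandra series}

We recall some facts about the Jacobi polynomials of Heckman and Opdam, see \cite{BO,BF}. They are orthogonal for $\langle\cdot\rangle_n$ and have the form
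\begin{equation}\label{eq:tri}
P^{\HO}_\lambda(z;k)=(-4)^{|\lambda|}J_\lambda(t),\qquad J_\lambda\in P_\lambda+\operatorname{span}\{P_\mu:\mu\subsetneq\lambda\}.
\end{equation}
Put $\phi(s)=s(1-s)$. The operator
$$
L_t^{a,b,\theta}=\sum_j\big(\phi(t_j)\partial_j^2+(a-(a+b)t_j)\partial_j\big)+2\theta\sum_{i\ne j}\frac{\phi(t_j)}{t_j-t_i}\partial_j
$$
satisfies
$$
L_t^{a,b,\theta}J_\lambda=-E_\lambda J_\lambda,\qquad E_\lambda=\sum_i\lambda_i\big(\lambda_i-1+a+b+2\theta(n-i)\big).
$$
Note that $E_\mu>E_\lambda$ if $\mu\supsetneq\lambda$ and $\ell(\mu)\le n$.

The norms are known \cite{Op,vD}. With $\varrho_j=(n-j)\theta+\frac{a+b-1}2$, one has $\mathcal{N}_\lambda:=\langle(P_\lambda^{\HO})^2\rangle_n=\nu(\lambda+\varrho)/\nu(\varrho)$, where
\begin{multline*}
\nu(s)=\prod_{i<j}\prod_\pm\frac{\Gamma(s_i\pm s_j+\theta)\Gamma(s_i\pm s_j+1-\theta)}{\Gamma(s_i\pm s_j)\Gamma(s_i\pm s_j+1)}\\
\times\prod_j\frac{16^{s_j}\prod_\pm\Gamma(s_j+\frac12\pm\frac{a+b-2}2)\Gamma(s_j+\frac12\pm\frac{a-b}2)}{\Gamma(2s_j)\Gamma(2s_j+1)}.
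\end{multline*}
At $a+b=1$ the quotient is understood by continuity in $a$ and $b$.

We need two kernel identities. They are known, see \cite{Mi2,SV}, and we include the verification to fix the parameters.

\begin{prop}\label{prop:ker}
Let $K_\gamma=\prod_{j,k}(s_k-t_j)^\gamma$, with any number of variables $s_k$. Then $K_1$ is an eigenfunction of $L_t^{a,b,\theta}+\theta L_s^{a/\theta,\,b/\theta,\,1/\theta}$, and $K_{-\theta}$ is an eigenfunction of $L_t^{a,b,\theta}-L_s^{\theta+1-a,\,\theta+1-b,\,\theta}$.
\end{prop}

\begin{proof}
Put $d_{kj}=1/(s_k-t_j)$. The second divided difference of $\phi$ is constant. Therefore, up to an additive constant,
\begin{multline*}
K_\gamma^{-1}L_t^{a,b,\theta}K_\gamma=\sum_{j,k}\big\{\gamma(\gamma-1)\phi(t_j)d_{kj}^2-\gamma(a-(a+b)t_j)d_{kj}\big\}\\
+\gamma^2\sum_j\sum_{k\ne k'}\phi(t_j)d_{kj}d_{k'j}-\gamma\theta\sum_k\sum_{j\ne j'}\phi(s_k)d_{kj}d_{kj'}.
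\end{multline*}
The formula for $L_s$ is obtained by exchanging $s$ and $t$, which changes the sign of $d_{kj}$. In both combinations the triple sums cancel. Each remaining $(j,k)$ term is constant, because $(\phi(s_k)-\phi(t_j))d_{kj}=1-s_k-t_j$.
\end{proof}

Take $l$ variables $s_k=1/v_k$ and define
$$
\mathcal{L}=(v_1\cdots v_l)^{-n\theta}\circ L_s^{\theta+1-a,\,\theta+1-b,\,\theta}\circ(v_1\cdots v_l)^{n\theta}+\mathrm{const},
$$
where the constant is chosen so that $\mathcal{L}1$ vanishes at $v=0$. On symmetric power series in $v$ we have $\mathcal{L}=\mathcal{L}_0+\mathcal{L}_1$, where $\mathcal{L}_j$ raises the degree by $j$.

\begin{prop}\label{prop:HC}
Let $\ell(\lambda)\le\min(l,n)$. There is a unique series
$$
\varphi_\lambda(v)=Q_\lambda(v)+\sum_{\mu\supsetneq\lambda,\ \ell(\mu)\le\min(l,n)}c_{\lambda\mu}Q_\mu(v)
$$
with $\mathcal{L}\varphi_\lambda=-E_\lambda\varphi_\lambda$. It converges near $0$, extends holomorphically to $(\C\setminus[1,\infty))^l$, and satisfies
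$$
\langle J_\lambda\,\Xi(\cdot\,;v)\rangle_n^{a,b}=\langle J_\lambda^2\rangle_n^{a,b}\,\varphi_\lambda(v).
$$
For $l<\ell(\lambda)\le n$ the left-hand side is zero.
\end{prop}

\begin{proof}
By \eqref{eq:tri} and orthogonality, $\langle J_\lambda P_\mu\rangle$ vanishes unless $\mu\supset\lambda$, and equals $\langle J_\lambda^2\rangle$ for $\mu=\lambda$. With \eqref{eq:C} this proves the last assertion. It also shows that $\langle J_\lambda\Xi\rangle/\langle J_\lambda^2\rangle$ is a series of the required form. This function is holomorphic on the stated domain.

Proposition \ref{prop:ker} gives $L_t^{a,b,\theta}\Xi=\mathcal{L}\Xi$, the constant being fixed by setting $v=0$. The operator $L_t^{a,b,\theta}$ is diagonal in the orthogonal basis $J_\mu$, so the differential equation follows.

Comparing the terms of equal degree in $t$ and $v$ in the same identity gives $\mathcal{L}_0Q_\mu=-E_\mu Q_\mu$ for $\ell(\mu)\le\min(l,n)$. The lowest homogeneous part of a difference of two solutions is killed by $\mathcal{L}_0+E_\lambda$ and involves only $\mu\supsetneq\lambda$. It is therefore zero, which proves uniqueness.
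\end{proof}

The function $(v_1\cdots v_l)^{n\theta}\varphi_\lambda$ is a series solution at infinity, that is, a Harish-Chandra series, for the $BC_l$ operator with multiplicities $(-k_1,k_3-k_2,k_3)$. With $v_k=-4y_k/(1-y_k)^2$ we put
$$
\Phi_\lambda(y)=(-4)^{-|\lambda|}\prod_k(1-y_k)^{-2n\theta}\,\varphi_\lambda(v)=Q_\lambda(y)+\text{terms of higher degree}.
$$
The multiplicities corresponding to $(a/\theta,b/\theta,1/\theta)$ are
$$
\tilde k=\Big(\frac{k_1}{k_3},\ \frac{2k_2+1}{2k_3}-\frac12,\ \frac1{k_3}\Big).
$$

\begin{thm}\label{thm:sum}
For all $n\ge1$, $m,l\ge0$, $x_i\in\C\setminus\{0\}$ and $|y_k|<1$,
$$
\mathcal{A}_n(x;y)=(x_1\cdots x_m)^n\sum_{\lambda\subset(m^{\min(l,n)})}(-1)^{|\lambda|}\,\mathcal{N}_\lambda\,P^{\HO}_{\lambda^*}(x;\tilde k)\,\Phi_\lambda(y).
$$
\end{thm}

\begin{proof}
By \eqref{eq:dC} and \eqref{eq:tri} we can write
$$
\Pi(t;u)=\sum_{\lambda\subset(m^n)}(-1)^{|\lambda^*|}J_\lambda(t)H_\lambda(u),\qquad H_\lambda\in\tilde P_{\lambda^*}+\operatorname{span}\{\tilde P_\kappa:\kappa\subsetneq\lambda^*\}.
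$$
By Proposition \ref{prop:ker}, $H_\lambda$ is an eigenfunction of $L_u^{a/\theta,b/\theta,1/\theta}$. The eigenvalues are strictly monotone under inclusion, so $H_\lambda$ is the monic Jacobi polynomial of shape $\lambda^*$ for these parameters. This is Mimachi's identity \cite{Mi2}:
$$
\prod_{i=1}^m\Psi(z;x_i)=(x_1\cdots x_m)^n\sum_{\lambda\subset(m^n)}(-1)^{|\lambda|}P_\lambda^{\HO}(z;k)P^{\HO}_{\lambda^*}(x;\tilde k).
$$
Multiply by $\prod_k\Psi(z;y_k)^{-\theta}=\prod_k(1-y_k)^{-2n\theta}\,\Xi(t;v)$ and take the average. By Proposition \ref{prop:HC}, $\langle P^{\HO}_\lambda\prod_k\Psi(z;y_k)^{-\theta}\rangle_n$ equals $\mathcal{N}_\lambda\Phi_\lambda(y)$ if $\ell(\lambda)\le l$, and zero otherwise.
\end{proof}

Pairing a Cauchy identity with a dual Cauchy identity is the method of Bump and Gamburd \cite{BG}. Cauchy identities of type BC related to Proposition \ref{prop:HC} appear in \cite{Ra,AH}.

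\begin{remark}
For $l=0$ only $\lambda=\emptyset$ occurs, and we get the product formula of \cite{M1}. In the arXiv text of that paper it is printed with $\prod_j(1+xz_j)(1+xz_j^{-1})$ and with $\tilde k_2=(k_2+1)/k_3-1$. The sign and $\tilde k_2$ should be as above. This can be seen at $n=m=1$, where $\langle\Psi(z;x)\rangle_1=1+x^2+2k_1x/(k_1+2k_2+1)$.
\end{remark}

\begin{example}\label{ex:l1}
For $l=1$ there are $m+1$ terms, with $\lambda=(j)$ and $\lambda^*=(n^{m-j},(n-1)^j)$. The equation for $\varphi_\lambda$ is Gauss's equation, and
$$
\Phi_{(j)}(y)=\frac{(\theta)_j}{j!}\frac{y^j}{(1-y)^{2n\theta+2j}}\,{}_2F_1\Big(\begin{matrix}n\theta+j,\ a+(n-1)\theta+j\\ a+b+2(n-1)\theta+2j\end{matrix};\frac{-4y}{(1-y)^2}\Big).
$$
\end{example}

\section{Denominators with exponent one}

If $k_3=p/q$ with positive integers $p,q$, then $\Psi^{-1}=\Psi^{p-1}(\Psi^{-k_3})^q$. This gives the following.

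\begin{cor}\label{cor:rat}
Let $k_3=p/q$. The average $\langle\prod_{i=1}^K\Psi(z;x_i)/\prod_{j=1}^L\Psi(z;y_j)\rangle_n$ equals $\mathcal{A}_n$ with $m=K+(p-1)L$ and $l=qL$. Here each $y_j$ occurs $p-1$ times in the numerator and $q$ times in the denominator. It is thus evaluated by Theorem \ref{thm:sum} for all $n$ and by Theorem \ref{thm:rod} for $n\ge qL$, and its scaling limit is given by Theorem \ref{thm:limit}.
\end{cor}

The irrational case already behaves differently for $K=0$, $L=1$. Consider
$$
g_n(w)=\Big\langle\prod_i(t_i+w)^{-1}\Big\rangle_n^{a,b}=(4y)^n\langle\Psi(z;y)^{-1}\rangle_n,\qquad w=\frac{(1-y)^2}{4y}>0.
$$
Let $o_n$ be the least order of a nonzero homogeneous linear differential equation with polynomial coefficients satisfied by $g_n$.

\begin{thm}\label{thm:order}
If $k_3=p/q$, then $o_n\le q+1$ for all large $n$. If $k_3$ is irrational, then $o_n\ge n-C$, where $C$ does not depend on $n$.
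\end{thm}

\begin{proof}
\emph{The rational case.} Apply Theorem \ref{thm:rod} with $m=p-1$ and $l=q$. It shows that $g_n,g_n',\dots,g_n^{(q+1)}$ are all of the form $I[f]=\int f\,\Omega\,\dd r$ with $f\in\C[w,r_1,\dots,r_q]$, where
$$
\Omega=\prod_k(r_k+w)^{-n\theta-q-1}\,D_q^{a+N\theta,b+N\theta}(r).
$$
Let $\mu$ be a partition with $\mu_1\ge2$, and put $F=(r_1-1)(r_1+w)r^\mu/r_1$. Then $\int\partial_1(F\Omega)\,\dd r=0$. By symmetry, the derivative of $|\Delta|^{2\theta}$ contributes $\theta\sum_{j>1}I[(F-s_{1j}F)/(r_1-r_j)]$, where $s_{1j}$ exchanges $r_1$ and $r_j$. The part of top degree in $r$ of each quotient is a sum of monomials whose sorted exponents are dominated by $\mu$.

We obtain a linear relation in which $I[r^\mu]$ has a constant coefficient not less than $a+b+(n-2q)\theta-q$. This is positive for large $n$. The other monomials in the relation have lower degree or are lower in the dominance order. By induction, every $I[f]$ lies in the $\C[w]$-span of the $q+1$ functions $I[r_1\cdots r_j]$, $0\le j\le q$. Hence $g_n,\dots,g_n^{(q+1)}$ are linearly dependent over $\C(w)$.

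\emph{The irrational case.} For $\gamma\in\C$ and $0\le j\le n$, let
$$
\Omega=\prod_i(t_i+w)^{-\gamma}D_n^{a,b}(t),\qquad\psi_i=\frac w{t_i+w},\qquad I_j(w)=\int\psi_1\cdots\psi_j\,\Omega\,\dd t .
$$
At $\gamma=1$ we have $I_0=S_n(a,b)g_n$. Differentiation gives
$$
wI_j'=j(\gamma+1)M_j-j\gamma I_j-(n-j)\gamma I_{j+1},\qquad M_j=\int(1-\psi_1)\psi_1\cdots\psi_j\,\Omega\,\dd t.
$$
For $j\ge1$ we also have $\int\partial_1(\phi(t_1)\psi_1\cdots\psi_j\Omega)\,\dd t=0$. Symmetrize as before, and use
$$
t_i\psi_i=w(1-\psi_i),\qquad\frac{\phi(t_1)\psi_1-\phi(t_i)\psi_i}{t_1-t_i}=(1+w)\psi_1\psi_i-w .
$$
The result is
\begin{multline*}
(\gamma+1)(1+w)M_j=(a+(j-1)\theta)I_j+(n-j)\theta\big((1+w)I_{j+1}-wI_{j-1}\big)\\
-w\big(a+b-\gamma-1+2(j-1)\theta\big)(I_{j-1}-I_j).
\end{multline*}
Thus $I=(I_0,\dots,I_n)$ solves a system $wI'=(T_0+\frac w{1+w}T_1)I$, where the matrices $T_0,T_1$ are polynomial in $\gamma$ and $b$. The matrix $T_0$ is triangular, with diagonal entries
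$$
e_j=j\big(a-\gamma+(j-1)\theta\big).
$$

Fix $j\ge1$. Let $U_j$ be the set of $\gamma$ such that $e_j-e_i\notin\mathbb{Z}$ for all $i\ne j$. Its complement is discrete. On $U_j$, the number $\exp(2\pi\sqrt{-1}\,e_j)$ is a simple eigenvalue of the monodromy around $w=0$, and its eigenspace is spanned by a Frobenius solution. The corresponding spectral component of $I_0$ is therefore $w^{e_j}(C_j+O(w))$. The spectral projection depends holomorphically on the parameters, so $C_j$ is holomorphic for $\gamma\in U_j$ and $\operatorname{Re}b>0$.

To compute $C_j$, take $b>1$ and a real $\gamma$ with $2(j-1)\theta<\gamma-a<2j\theta$ for which no two $e_i$ differ by an integer. Then $e_j$ is the smallest exponent, so $C_j=\lim_{w\to0}w^{-e_j}I_0$. Now $I_0$ is $\binom nj$ times the integral over the region where $t_1,\dots,t_j$ are the $j$ smallest variables. Substitute $t_i=w\tau_i$ for $i\le j$ and divide by $w^{e_j}$. The integrand is then bounded by, and converges to, the integrable function
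$$
\prod_{i\le j}\tau_i^{a-1}(1+\tau_i)^{-\gamma}\,|\Delta(\tau)|^{2\theta}\,D_{n-j}^{a-\gamma+2j\theta,\,b}(t_{j+1},\dots,t_n).
$$
Hence
$$
C_j=\binom nj\,S_j\big(a,\gamma-a-2(j-1)\theta\big)\,S_{n-j}(a-\gamma+2j\theta,b).
$$
By analytic continuation this holds for all $\gamma\in U_j$ and $b>0$.

Since $\theta$ is irrational, $a+h\theta$ is rational for at most one integer $h$. At $\gamma=1$ we have $e_j-e_i=(j-i)(a-1+(i+j-1)\theta)$. So there is $j_0>1/(2\theta)$, independent of $n$, such that $1\in U_j$ for all $j\ge j_0$. For such $j$ and $\gamma=1$, the gamma factors in the denominator of $C_j$ are $\Gamma(1-i\theta)$ with $0\le i<j$, together with factors of positive argument. All of them are finite, so $C_j\ne0$.

The span of the analytic continuations of $g_n$ therefore contains monodromy eigenvectors for at least $n-j_0+1$ distinct eigenvalues. They are linearly independent, and they satisfy every equation with polynomial coefficients that $g_n$ satisfies.
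\end{proof}

The integrations by parts follow Aomoto \cite{Ao}. Fuchsian systems of rank $n+1$ for these integrals, and their reducibility and connection problems, are studied in \cite{Mi1,FR}.

\section{The ensembles attached to symmetric spaces of type BC}

For each ensemble below, the characteristic polynomial of a random matrix $M$ is $\det(I-xM)=(1-x)^h\Psi(z;x)^e$. The data are taken from \cite{Du} and \cite[\S6]{M1}. In this section $r$ denotes a non-negative integer.

\begin{center}\small
\begin{tabular}{llccc}
type & space & $(a,b,\theta)$ & $h$ & $e$\\ \hline
B & $SO(2n+1)$ & $(3/2,1/2,1)$ & $1$ & $1$\\
C & $Sp(2n)$ & $(3/2,3/2,1)$ & $0$ & $1$\\
D & $SO(2n)$ & $(1/2,1/2,1)$ & $0$ & $1$\\
A III & $U(2n+r)/(U(n+r)\times U(n))$ & $(r+1,1,1)$ & $r$ & $1$\\
BD I & $O(2n+r)/(O(n+r)\times O(n))$ & $((r+1)/2,1/2,1/2)$ & $r$ & $1$\\
C I & $Sp(2n)/U(n)$ & $(1,1,1/2)$ & $0$ & $1$\\
C II & $Sp(4n+2r)/(Sp(2n+2r)\times Sp(2n))$ & $(2r+2,2,2)$ & $2r$ & $2$\\
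D III-odd & $SO(4n+2)/U(2n+1)$ & $(3,1,2)$ & $2$ & $2$\\
D III-even & $SO(4n)/U(2n)$ & $(1,1,2)$ & $0$ & $2$
\end{tabular}
\end{center}

In every case $e/\theta$ is an integer. Hence, for $|y_j|<1$,
$$
\bigg\langle\frac{\prod_{i=1}^K\det(I-x_iM)}{\prod_{j=1}^L\det(I-y_jM)}\bigg\rangle=\frac{\prod_i(1-x_i)^h}{\prod_j(1-y_j)^h}\,\mathcal{A}_n(x;y),
$$
where on the right each $x_i$ is listed $e$ times and each $y_j$ is listed $e/\theta$ times.

\subsection{Types B, C, D and A III}

Here $(m,l)=(K,L)$. For $K=L=1$, Theorem \ref{thm:limit} reduces to a formula with modified Bessel functions:
$$
\lim_{n\to\infty}\mathcal{A}_n(e^{-2\xi/n};e^{-2\eta/n})=2e^{2\eta-2\xi}\Big(\frac\eta\xi\Big)^{a-1}\big\{\eta I_{a-1}(2\xi)K_a(2\eta)+\xi I_a(2\xi)K_{a-1}(2\eta)\big\}.
$$
For $Sp(2n)$ and $K=L=1$ we have $\mathcal{N}_\lambda=1$, $\Phi_\emptyset=1$ and $\Phi_{(1)}=y$. Theorem \ref{thm:sum} then gives
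$$
\frac{1-xy}{1-x^2}+x^{2n}\frac{1-y/x}{1-x^{-2}},
$$
in agreement with \cite{CFS,BG}. The scaling limit of this expression is $\frac{\xi+\eta}{2\xi}+e^{-4\xi}\frac{\xi-\eta}{2\xi}$, which is the preceding formula at $a=\frac32$.

\subsection{Types BD I and C I}

Here $(m,l)=(K,2L)$, so Theorem \ref{thm:sum} has at most $\binom{K+2L}{K}$ terms. The dual multiplicities are $\tilde k=(r,\frac12,2)$ for BD I and $\tilde k=(0,\frac32,2)$ for C I. The exponent in Theorem \ref{thm:limit} is $(K-L)(K-L+2a-\frac32)$.

\subsection{Types C II and D III}

Here $(m,l)=(2K,L)$. The dual multiplicities are $(r,\frac12,\frac12)$ for C II, $(1,0,\frac12)$ for D III-odd, and $(0,0,\frac12)$ for D III-even. The exponent in Theorem \ref{thm:limit} is $(K-L)(K-L+a-\frac32)$. For $K=L=1$ the average has three terms, whose factors $\Phi_{(j)}$ are the Gauss functions of Example \ref{ex:l1}.

\section{Final comments}

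The problem of \cite{M1} is answered above for every rational $k_3>0$, and in particular for all the spaces of \S7. For irrational $k_3$ we have evaluated the ratios whose denominators carry the exponent $k_3$, and we give no closed formula for the exponent $1$. Theorem \ref{thm:order} rules out any formula for that case which would imply a differential equation with polynomial coefficients and of order bounded in $n$. It leaves open whether a useful expression of another kind exists. It would also be interesting to find the analogue of Proposition \ref{prop:step} for the Koornwinder weight.

\end{document}
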